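# How Many Sweeps Does Inexact Preconditioned PDHG Need for Total Variation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xu, and Yin accelerate the Primal-Dual Hybrid Gradient method (PDHG) for total variation problems with the preconditioner $\tau DD^T$, replacing the dual subproblem by $p$ coordinate sweeps over the edges. Their experiments use $p\le 3$. We ask how large $p$ must be for the solutions to be stable.

On graphs with $n$ vertices and degree at most four, the worst-case answer is $\Theta(n)$. With $p\ge C_0n$, the method converges linearly near every strictly complementary solution. For $p\le c_0n$, there is a TV-$L^1$ problem all of whose solutions are unstable. On the $N\times N$ grid, a single image with three gray levels is unstable for all $p\le c_0N^2/\log N$. These statements hold for every stepsize and every order of the edges. The instability comes from junctions inside flat regions of the solution. The upper bound comes from a formula for the asymmetry of a sweep in terms of random transpositions.

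## 1. Introduction

Our subject is total variation minimization on a graph $G=(V,E)$ with incidence matrix $D$:
$$
\operatorname*{minimize}_{x\in\mathbb R^V}\ f(x)+\sum_{e\in E}w_e\,|(Dx)_e|. \tag{1.1}
$$
Examples are TV-$L^1$ denoising, where $f=\alpha\|x-b\|_1$; Rudin–Osher–Fatemi (ROF) denoising, where $f=\frac\mu2\|x-b\|^2$; and graph cuts, where $f$ is linear on a box.

With preconditioners $M_1=\tau^{-1}I$ and $M_2=\tau DD^T$, PDHG [4] becomes the Alternating Direction Method of Multipliers (ADMM). Its dual subproblem is
$$
\operatorname*{minimize}_{|z_e|\le w_e}\ \big\|2x^{k+1}-x^k-\tau D^T(z-z^k)\big\|^2. \tag{1.2}
$$
The method iPrePDHG of Liu, Xu, and Yin [12] replaces (1.2) by $p$ sweeps of coordinate minimization, taking the edges of the grid in four blocks. It performs very well with $p=1$ on a TV-$L^1$ problem and with $p=2$ on a graph cut. Is some constant $p$ enough for all images? If not, how must $p$ grow, and can a better order of the edges help?

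### 1.1. Background

The convergence theorem of [12] needs a positive definite $M_2$, a sufficiently large $p$, and strong convexity of $f$ with modulus above $\sqrt2\|M_1\|$. As its authors point out, their experiments fall outside this theory. Results for summable errors [8, 14] do not cover a fixed $p$ either.

A fixed number of inner steps is known to be safe for symmetric linear iterations on quadratic subproblems [3], for a symmetric Gauss–Seidel sweep with one nonsmooth block [10], and in a different nested scheme that averages its inner iterates [6]. In (1.2), every coordinate is constrained and the sweep is not symmetric.

For $p=1$, iPrePDHG is a multi-block ADMM. Chen, He, Ye, and Yuan [5] showed that such methods can diverge. Xu and Wang [15] recently found periodic orbits even when the last constraint matrix is the identity. Those constructions use one sweep and specially chosen matrices. Here the matrix is the discrete gradient, and an example has to survive many sweeps in an arbitrary order.

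### 1.2. Contributions

We first reduce local stability to a spectral condition on each flat region of the solution: certain eigenvalues must lie inside a parabola.

We then show that $C_0n$ sweeps enforce this condition, where $n$ is the size of the largest flat region and $C_0$ is an absolute constant (Theorem 3.7). So many sweeps need not solve (1.2) accurately. Already on a path in red-black order, a sweep has convergence factor $\cos^2(\pi/n)$, so halving the error takes order $n^2$ sweeps. The proof shows instead that the inner iteration becomes nearly symmetric after order $n$ sweeps.

Finally, we show that this order is sharp for graphs of degree at most four, and sharp up to one logarithm on the grid (Theorem 4.1). Thus no constant $p$ makes TV-$L^1$ denoising stable on all images, with the four-block order or any other fixed order.

The upper bound is local and assumes strict complementarity. For TV-$L^1$, the lower bound gives exponential instability, and almost sure failure under arbitrarily small random errors. For ROF it also gives nonconvergent runs in exact arithmetic. The examples are worst-case constructions, and we do not optimize constants.

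### 1.3. Organization

Section 2 states the algorithm and the definitions. Section 3 contains the stability criterion and both spectral bounds. Section 4 constructs the unstable denoising problems, and Section 5 lists the remaining questions. A contour integral estimate is proved in Appendix A.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Inner products are linear in the first argument. The letter $C$ denotes absolute constants that may change from line to line. The row of $D$ for an edge $e$ is $d_e^T$, where $d_e$ is $1$ at the head of $e$, $-1$ at its tail, and $0$ elsewhere. Reversing an edge only changes the sign of $z_e$, so we choose orientations freely.

**Assumption 1.** The graph $G$ is finite and simple, its degrees are at most four, and $w_e>0$. Moreover, $f(x)=\frac\mu2\|x\|^2+\sum_ih_i(x_i)$, where $\mu\ge0$ and each $h_i$ is proper, convex, and polyhedral.

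This assumption is in force throughout. It covers the three models above.

**Algorithm 1** (iPrePDHG for (1.1)). Fix $\tau>0$, an integer $p\ge1$, and an order of $E$. For $k=0,1,\dots$:

1. Set $x^{k+1}=\operatorname{Prox}_{\tau f}(x^k-\tau D^Tz^k)$.
2. Set $u=2x^{k+1}-x^k$ and $z=z^k$.
3. Sweep $p$ times through $E$. At edge $e$, let $z_e'$ be the projection of $z_e+\langle u,d_e\rangle/(2\tau)$ onto $[-w_e,w_e]$, then set $u\leftarrow u-\tau(z_e'-z_e)d_e$ and $z_e\leftarrow z_e'$.
4. Set $z^{k+1}=z$.

Step 3 is exact coordinate minimization of (1.2). Each of the four blocks in [12] is a matching, so minimizing over a block is the same as updating its edges one at a time.

A *solution pair* $(x^\star,z^\star)$ satisfies $-D^Tz^\star\in\partial f(x^\star)$ and $|z_e^\star|\le w_e$, with $z^\star_e=w_e\operatorname{sgn}(Dx^\star)_e$ whenever $(Dx^\star)_e\ne0$. Such pairs are fixed points of Algorithm 1, and they form the product of the primal and dual solution sets.

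**Definition 2.1.** A *jump* is an edge with $(Dx^\star)_e\ne0$. A *flat region* is a connected component of $G$ with the jumps removed. A vertex $i$ is *free* if $h_i$ is finite and affine near $x_i^\star$. It is *pinned* if $-(D^Tz^\star)_i-\mu x_i^\star$ lies in the interior of $\partial h_i(x_i^\star)$. A flat region is *regular* if each of its vertices is free or pinned and $|z_e^\star|<w_e$ on its edges. The pair is *strictly complementary* if all flat regions are regular.

**Definition 2.2.** A solution pair is *stable* if there is $r<1$ such that every run started at a sufficiently small distance $\epsilon$ from it converges to a solution pair, with error $O(\epsilon r^k)$. It is *unstable* if there are $\delta>0$ and $r<1$ such that, for every large $k$, some run started within distance $r^k$ of it has $\|x^k-x^\star\|\ge\delta$.

## 3. Main results

Fix a regular flat region $\Gamma$ with $n$ vertices. Let $U$ be its set of free vertices, and let $\chi$ be the coordinate projection onto $U$. Number the edges of $\Gamma$ in sweep order and put
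$$
Q=\cdots\big(I-\tfrac12d_2d_2^T\big)\big(I-\tfrac12d_1d_1^T\big),\qquad B=I-Q^p,\qquad \mathcal Z=\Big\{s\in\mathbb C^\Gamma:\sum_is_i=0\Big\}.
$$
Each factor of $Q$ is an orthogonal projection that averages two entries. Hence $Q$ is doubly stochastic, and $\|Qu\|<\|u\|$ unless $u$ is constant. It follows that $B$ has range $\mathcal Z$ and is invertible on $\mathcal Z$; we write $B^{-1}$ for this inverse. Expanding $\|Q^pu\|^2\le\|u\|^2$ gives
$$
\|Bu\|^2\le2\operatorname{Re}\langle Bu,u\rangle. \tag{3.1}
$$
We write $D_\Gamma$ for the incidence matrix of $\Gamma$, and $B_U$ for the principal submatrix of $B$ indexed by $U$.

### 3.1. A stability criterion

As in the local analysis of exact primal-dual methods [11], the iteration becomes linear once the active constraints are identified.

**Lemma 3.1.** *If $(x^k,z^k)$ is close enough to $(x^\star,z^\star)$, then $z^{k+1}=z^\star$ on all jumps. If also $z^k=z^\star$ on all jumps, then the variables $\xi=(x-x^\star)|_\Gamma$ and $v=\tau D_\Gamma^T(z-z^\star)|_{E(\Gamma)}\in\mathcal Z$ are updated by*
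$$
\xi^+=\frac{\chi(\xi-v)}{1+\phi},\qquad v^+=v+B(2\xi^+-\xi),\qquad \phi:=\tau\mu. \tag{3.2}
$$

*Proof.* At the solution pair, the number projected in step 3 lies strictly outside $[-w_e,w_e]$ on jumps and strictly inside on edges of $\Gamma$. By continuity, this persists nearby. The proximal map is locally constant at pinned vertices and has slope $1/(1+\phi)$ at free vertices, which gives the first formula.

If the jumps do not move, step 3 replaces $u|_\Gamma$ by $Q^pu|_\Gamma$. The total decrease of $u$ in this step equals $\tau D^T(z^{k+1}-z^k)$. Since $x^\star$ is constant on $\Gamma$, the second formula follows. ∎

**Theorem 3.2.** *For a nonzero eigenvalue $\beta$ of $B_U$, put $\eta=1/\beta$ and consider the condition*
$$
(\operatorname{Im}\eta)^2<\operatorname{Re}\eta-\tfrac34. \tag{3.3}
$$

*(a) A strictly complementary pair is stable if (3.3) holds for all such eigenvalues of all its flat regions.*

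*(b) If $\mu=0$ and the reverse strict inequality holds for one such eigenvalue of one regular flat region, then the pair is unstable.*

*Proof.* Let $\mathcal M$ be the map (3.2) on $\mathbb C^\Gamma\times\mathcal Z$. Consider an eigenvector $(\xi,v)$ with eigenvalue $\lambda\ne1$, $|\lambda|\ge1$. Then $\xi$ is supported on $U$, and $v=\frac{2\lambda-1}{\lambda-1}B\xi$. Substitution shows that $\xi$ is an eigenvector of $B_U$, with an eigenvalue $\beta$ satisfying
$$
(\lambda-1)\big((1+\phi)\lambda-1\big)+(2\lambda-1)\beta=0. \tag{3.4}
$$
This forces $\beta\ne0$. Conversely, for an eigenvalue $\beta\ne0$, each root of (3.4) differs from $1$ and gives an eigenvector of $\mathcal M$ by the same formula.

(a) Put $q=1-\beta$. Condition (3.3) is equivalent to $|1-\eta|<\operatorname{Re}\eta-\frac12$, hence to $2|q||1-q|<1-|q|^2$. Equation (3.4) reads $(1+\phi)\lambda^2-(\phi+2q)\lambda+q=0$. By the Schur–Cohn test, both roots lie in the open unit disk if and only if
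$$
\big|\phi(1+\phi+q)+2q(1-\bar q)\big|<(1+\phi)^2-|q|^2. \tag{3.5}
$$
Under (3.3), the left side is at most $\phi(2+\phi)+2|q||1-q|$, so (3.5) holds.

Next we show that the eigenvalue $1$, if present, is semisimple. Suppose that $(\xi_0,v_0)=(\mathcal M-I)(\xi,v)$ is fixed by $\mathcal M$. Then $B\xi_0=0$, so $\xi_0$ is constant.

- If $U=\Gamma$, then $\phi\xi_0=-v_0\in\mathcal Z$, so both sides vanish. When $\phi=0$, we have $\xi_0=-v\in\mathcal Z$. Thus $\xi_0=0$ for every $\phi$.
- If $U\ne\Gamma$, then $\xi_0=0$ and $\chi v_0=0$. Hence $\xi=\xi^+$ is supported on $U$, and $v_0=B\xi$ is orthogonal to $\xi$. By (3.1), $v_0=0$.

Therefore $\mathcal M^k$ converges geometrically, and the limiting $\xi$ is constant. The increment of $z$ on $\Gamma$ is a linear function of $2\xi^+-\xi$ that vanishes on constants, so it is $O(\epsilon r^k)$ for some $r<1$. By induction, a run started at a small distance $\epsilon$ stays where Lemma 3.1 applies on every region, and converges at this rate. Its limit is fixed by step 1, is constant in $x$ on each region, and retains the signs and dual values on the jumps. It is thus a solution pair.

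(b) For $\phi=0$, the substitution $y=\lambda/(\lambda-1)$ turns (3.4) into $y^2=1-\eta$. It turns $|\lambda|>1$ into $\operatorname{Re}y>\frac12$. The reverse of (3.3) gives
$$
2(\operatorname{Re}y)^2=|1-\eta|+1-\operatorname{Re}\eta>\tfrac12,
$$
so one root has $|\lambda|>1$.

Such a root implies instability for any $\phi\geq 0$. Scale its eigenvector so that $\operatorname{Re}\xi\ne0$, and perturb the solution pair only on $\Gamma$, by $\epsilon\operatorname{Re}(\lambda^{-k}(\xi,v))$. For $t\le k$, (3.2) gives the perturbation $\epsilon\operatorname{Re}(\lambda^{t-k}(\xi,v))$, and the increments of $z$ have total size $O(\epsilon)$. For a small fixed $\epsilon$, Lemma 3.1 therefore applies up to time $k$, when $\|x^k-x^\star\|=\epsilon\|\operatorname{Re}\xi\|$. ∎

One sweep is enough in dimension one.

**Corollary 3.3.** *If $G$ is a path, every strictly complementary pair is stable for all $p\ge1$, all $\tau>0$, and all edge orders.*

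*Proof.* The factors of $Q$ are totally nonnegative. So are $Q^p$ and its principal submatrices, whose eigenvalues are therefore real and nonnegative [13]. Hence $\eta$ is real and at least $1$. ∎

### 3.2. The asymmetry of a sweep

Condition (3.3) asks for eigenvalues that are nearly real, so we estimate how far $B$ is from being symmetric. Let $n\ge2$, and define on $\mathcal Z$
$$
R=(I-Q)^{-1}-\tfrac12I,\qquad H=\tfrac12(R-R^T).
$$
Let $K$ be the skew-symmetric matrix with entries $K_{tr}=\frac12\operatorname{sgn}(t-r)\langle d_t,d_r\rangle$. An edge meets at most six others, so $\|K\|\le3$.

**Lemma 3.4.** *There is a real linear map $J$ from $\mathcal Z$ to edge vectors such that $D_\Gamma^TJs=s$ and $R=J^T(I+K)J$. In particular, $H=J^TKJ$ and*
$$
\operatorname{Re}\langle Rs,s\rangle\ge\tfrac18\|s\|^2,\qquad |\operatorname{Im}\langle Rs,s\rangle|\le3\operatorname{Re}\langle Rs,s\rangle. \tag{3.6}
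$$

*Proof.* Apply one sweep to $u=(I-Q)^{-1}s$. Step $t$ subtracts a multiple $j_td_t$ from the current vector. Set $Js=j$. Then $D_\Gamma^Tj=u-Qu=s$, and
$$
\langle u,d_t\rangle=2j_t+\sum_{r<t}\langle d_t,d_r\rangle j_r.
$$
In matrix form, $D_\Gamma u=(I+K+\frac12D_\Gamma D_\Gamma^T)j$, that is, $D_\Gamma Rs=(I+K)Js$. Taking the inner product with $Js'$ gives the formula for $R$. The bounds follow from $\|D_\Gamma\|^2\le8$ and $\|K\|\le3$. ∎

The symmetric part of $R$ can have norm of order $n^2$. The next lemma shows that its skew part has norm at most $n/2$. The link between determinants, random transpositions, and long cycles appears in Alon and Kozma [1], and related rank-one identities appear in [9]. We apply this idea to the adjugate.

**Lemma 3.5.** *For all $s,s'\in\mathcal Z$, we have $|\langle Hs,s'\rangle|\le\frac12\|s\|_1\|s'\|_1$.*

*Proof.* Let $\pi=\cdots(I-\varepsilon_2d_2d_2^T)(I-\varepsilon_1d_1d_1^T)$, written in a real orthonormal basis of $\mathcal Z$. Changing one $\varepsilon_t$ changes $\pi$ by a multiple of a fixed matrix of rank at most one. So every minor of $I-\pi$ is affine in each $\varepsilon_t$.

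Take the $\varepsilon_t$ independent and uniform on $\{0,1\}$. Since $I-d_td_t^T$ is a transposition, $\pi$ is a random permutation. Since $\mathbb E\varepsilon_t=\frac12$,
$$
\det(I-Q)=\mathbb E\det(I-\pi),\qquad \operatorname{adj}(I-Q)=\mathbb E\operatorname{adj}(I-\pi).
$$
If $\pi$ is an $n$-cycle, then $\det(I-\pi)=n$. Otherwise $I-\pi$ is singular on $\mathcal Z$ and has the same kernel as its transpose. Its adjugate is then a multiple, possibly zero, of the orthogonal projection onto that kernel, and so is symmetric. Dividing the two identities and taking skew parts gives
$$
H=\mathbb E\Big[\tfrac12\big((I-\pi)^{-1}-(I-\pi)^{-T}\big)\ \Big|\ \pi\text{ is an }n\text{-cycle}\Big].
$$
For an $n$-cycle, label the vertices so that $(\pi u)_i=u_{i-1}$, with indices modulo $n$. Up to an additive constant, $(I-\pi)^{-1}s$ has entries $\sum_{r\le i}s_r$. Its skew part therefore has the form $\frac12\sum_{i,r}\operatorname{sgn}(i-r)s_r\overline{s_i'}$, which obeys the stated bound. ∎

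Repeating the sweep reduces the asymmetry by a factor of $p$.

**Proposition 3.6.** *The following hold for every $p\ge1$.*

*(a) On $\mathcal Z$ we have $B^{-1}=R/p+\Psi$, where $\Psi$ is a real $n\times n$ matrix with $\|\Psi\|\le C$ and $\Psi+\Psi^T\succeq I$.*

*(b) For every $u\in\mathbb C^\Gamma$,*
$$
|\operatorname{Im}\langle Bu,u\rangle|\le C\,\frac{\sqrt n}{p}\,\|Bu\|\,\|Bu\|_1.
$$

*(c) $\|Q^p-Q^{p+1}\|\le C/p$.*

The proof is in Appendix A. Part (c) is the Ritt property, which is known for products of orthogonal projections [2]. We need its constant to be independent of the graph.

### 3.3. Linearly many sweeps suffice

**Theorem 3.7.** *There is an absolute constant $C_0$ with the following property. If the flat regions of a strictly complementary pair have at most $n$ vertices each, and $p\ge C_0n$, then the pair is stable for every $\tau>0$ and every edge order.*

*Proof.* It suffices to verify (3.3) on a region with $n\ge2$ vertices. Let $u$ be a unit eigenvector of $B_U$ with eigenvalue $\beta\ne0$, extended by zero. Then $\beta=\langle Bu,u\rangle$ and $|\beta|\le2$. By (3.1), $0<\|Bu\|^2\le2\operatorname{Re}\beta$.

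On $U$ we have $Q^pu=(1-\beta)u$. Since $\|Q^pu\|_1\le\|u\|_1$, the part of $Q^pu$ outside $U$ has $\ell_1$ norm at most $(1-|1-\beta|)\|u\|_1\le|\beta|\|u\|_1$. Thus $\|Bu\|_1\le2|\beta|\sqrt n$, and Proposition 3.6(b) gives
$$
|\operatorname{Im}\beta|\le C\,\frac np\,|\beta|\sqrt{\operatorname{Re}\beta}. \tag{3.7}
$$

Now apply Proposition 3.6(b) to arbitrary unit vectors, with $t=\lfloor p/2\rfloor$ in place of $p$. As $Q^t-(Q^t)^T$ is normal, this gives $\|Q^t-(Q^t)^T\|\le Cn/p$. Hence
$$
\operatorname{Re}\langle Q^{2t}u,u\rangle=\operatorname{Re}\langle Q^tu,(Q^t)^Tu\rangle\ge-Cn/p.
$$
Using part (c) when $p$ is odd, we obtain
$$
\operatorname{Re}\beta\le1+Cn/p. \tag{3.8}
$$

Choose $C_0$ so that $Cn/p\le\frac18$ in (3.7) and (3.8). Then $(\operatorname{Im}\eta)^2\le\frac1{64}\operatorname{Re}\eta$. Also $|\beta|^2\le(\frac98+\frac1{16})\operatorname{Re}\beta$, so $\operatorname{Re}\eta\ge\frac{16}{19}$. Therefore
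$$
\operatorname{Re}\eta-(\operatorname{Im}\eta)^2\ge\tfrac{63}{76}>\tfrac34,
$$
which is (3.3). ∎

### 3.4. A flat region that needs many sweeps

We join three large identical trees at one vertex. Symmetry produces a double eigenvalue, and the order in which the three joining edges are swept splits it into a nonreal pair.

A *fan* is a finite rooted tree in which vertices of equal depth have equally many children. If it has $\nu_t$ vertices at depth $t$, its *size* is $m=\sum_{t\ge0}\nu_t$ and its *resistance* is $\rho=\sum_{t\ge1}1/\nu_t$.

Given a fan and an integer $\ell$, build a tree $\Gamma$ as follows. Start with a *hub* and four *legs*, each a path of $\ell$ edges from the hub. Identify the ends of three legs with the roots of three copies of the fan. Call the end of the fourth leg $o$.

**Theorem 3.8.** *There is an absolute constant $\ell_0$ with the following property. Suppose that*
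$$
\ell\ge\max\{\ell_0,8\rho\},\qquad m\ge\ell^3,\qquad 1\le p\le\frac{m}{200\,\ell},
$$
*and that $U=\Gamma$ or $U=\Gamma\setminus\{o\}$. Then, for every edge order, $B_U$ has an eigenvalue $1/\eta$ with $(\operatorname{Im}\eta)^2>\operatorname{Re}\eta>1$.*

*Proof.* We take $\ell_0$ large whenever needed. In particular, $n=3m+4\ell-2\le4m$.

Give $\mathcal Z$ the inner product $\sum_{i\in U}s_i\overline{s_i'}$. When $o\notin U$, this identifies $\mathcal Z$ with $\mathbb C^U$, with $s_o=-\mathbf 1^Ts|_U$. Let $\hat E,\hat H,\hat\Psi$ be the operators that represent the forms $\langle Js,Js'\rangle$, $\langle Hs,s'\rangle$, $\langle\Psi s,s'\rangle$ in this inner product. Lemma 3.5 gives $\|\hat H\|\le2n\le8m$.

Suppose that $\hat E+\hat H+p\hat\Psi$ has an eigenvalue $\vartheta\ne0$ with eigenvector $s$, and put $\eta=\vartheta/p$. By Proposition 3.6(a), $B^{-1}s-\eta\chi s$ is orthogonal to $\mathcal Z$ in the standard inner product, hence constant. Applying $B$ gives $s=\eta B\chi s$, so $1/\eta$ is an eigenvalue of $B_U$. We locate $\vartheta$ by perturbing the self-adjoint operator
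$$
S=\hat E\quad\text{if }o\in U,\qquad S=\hat E+p\Psi_{oo}\mathbf 1\mathbf 1^T\quad\text{if }o\notin U.
$$

*Step 1: the spectrum of $S$.* Orient all edges away from the hub. As $\Gamma$ is a tree, $(Js)_e$ is the sum of $s$ over the vertices below $e$. A fan edge ending at depth $t$ has at most $m/\nu_t$ vertices below it. By Cauchy–Schwarz, the fan edges together contribute at most
$$
\rho m\sum_{i\in U}|s_i|^2\le\tfrac18\ell m\sum_{i\in U}|s_i|^2 \tag{3.9}
$$
to $\|Js\|^2$. Each leg edge contributes at most $n\sum_{i\in U}|s_i|^2$, so $\|\hat E\|\le C\ell m$.

A *branch* consists of one of the first three legs and its fan, without the hub. Split $\mathcal Z=\mathcal Z_1\oplus\mathcal Z_2$. Here $\mathcal Z_1$ consists of the vectors supported on the branches whose restrictions $y_1,y_2,y_3$ satisfy $y_1+y_2+y_3=0$. The space $\mathcal Z_2$ consists of the vectors with three equal restrictions. This splitting is orthogonal and is preserved by $S$.

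On $\mathcal Z_1$, the operator $S$ acts on each $y_i$ by $A=\sum_e\mathbf 1_e\mathbf 1_e^T$. The sum runs over the edges of one leg and its fan, and $\mathbf 1_e$ indicates the vertices below $e$. Let $\Lambda$ be the largest eigenvalue of $A$, let $\psi\ge0$ be a unit eigenvector for it, and put $\sigma=\sum_i\psi_i$.

Testing with the indicator of the fan gives $\Lambda\ge\ell m$. By (3.9), $\Lambda\le\ell\sigma^2+\frac18\ell m$. Also $\sigma^2\le m+\ell$. Hence
$$
\tfrac78m\le\sigma^2\le\tfrac98m,\qquad \ell m\le\Lambda\le\tfrac54\ell m.
$$
If the entries of $y$ sum to zero, then for a leg edge $\mathbf 1_e^Ty$ is minus a sum of at most $\ell$ entries. So the second eigenvalue of $A$ is at most $\ell^2+\frac18\ell m\le\frac14\ell m$.

For $s\in\mathcal Z_2$, the sum over a branch is $-\frac13$ of the sum over the hub and the fourth leg. Therefore, on every leg edge, $|(Js)_e|$ is at most the sum of $|s_i|$ over the $4\ell+1$ vertices of the legs. This gives
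$$
\|Js\|^2\le\big(4\ell(4\ell+1)+\tfrac18\ell m\big)\|s\|^2\le\tfrac14\ell m\|s\|^2.
$$
If $o\in U$, all eigenvalues of $S$ on $\mathcal Z_2$ are thus at most $\frac14\ell m$. If $o\notin U$, restricting to $s_o=0$ gives the same bound for all but one. The remaining one is at least $4\ell m$: the vector equal to $1$ on the fans and $-3m$ at $o$ has $\|Js\|^2\ge12\ell m^2$ and squared norm $3m$ on $U$.

In both cases, $\Lambda$ is a double eigenvalue of $S$, with eigenspace
$$
\mathcal V=\{(a_1\psi,a_2\psi,a_3\psi):a_1+a_2+a_3=0\},
$$
and the rest of the spectrum is at distance at least $\frac34\ell m$ from $\Lambda$.

*Step 2: the effect of the hub.* Let $s,s'\in\mathcal V$ have coefficients $a,a'$. Within a branch, $Js$ and $Js'$ are multiples of one real vector. Since $K$ is skew-symmetric, pairs of edges in the same branch contribute zero in total to $\langle KJs,Js'\rangle$. The fourth leg carries no flow. Only the pairs among the three branch edges at the hub remain. Number the branches in the order in which these edges are swept. Then
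$$
\langle Hs,s'\rangle=\frac{\sigma^2}2\sum_{i,r=1}^3\operatorname{sgn}(i-r)\,a_r\overline{a_i'}.
$$
On the orthonormal pair $a=(1,-1,0)/\sqrt2$, $a'=(1,1,-2)/\sqrt6$, this equals
$$
\kappa:=\frac{\sigma^2}{2\sqrt3}\in\Big[\frac m4,\frac m3\Big].
$$
Let $P$ be the orthogonal projection onto $\mathcal V$. Then $H_0=P\hat HP$ is skew-adjoint, with eigenvalues $\pm\mathrm i\kappa$ on $\mathcal V$. Let $\mathcal D$ be the closed disk with center $\Lambda+\mathrm i\kappa$ and radius $\kappa/2$.

*Step 3: the term $p\hat\Psi$.* We claim that, for $\vartheta\in\mathcal D$, the operator $\hat E+\hat H+p\hat\Psi-\vartheta$ is singular exactly when $S+\hat H+\Delta(\vartheta)-\vartheta$ is, where $\Delta$ is affine in $\vartheta$ and
$$
\|\Delta(\vartheta)\|\le Cm/\sqrt\ell. \tag{3.10}
$$
If $o\in U$, take $\Delta=p\hat\Psi$.

Otherwise, recall that $\Psi_{oo}\ge\frac12$, and put $g_1=\Psi_{Uo}/\Psi_{oo}$ and $g_2^T=\Psi_{oU}/\Psi_{oo}$. Then
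$$
\hat\Psi=\Psi_{oo}(\mathbf 1-g_1)(\mathbf 1-g_2)^T+\Psi',\qquad \Psi'=\Psi_{UU}-\Psi_{oo}g_1g_2^T,
$$
and $g_1,g_2,\Psi'$ have norm at most $C$. The matrices $X_i=I-g_i\mathbf 1^T/(n-1)$ satisfy $X_i\mathbf 1=\mathbf 1-g_i$ and $\|X_i-I\|\le C/\sqrt m$. Multiplying on the left by $X_1^{-1}$ and on the right by $X_2^{-T}$ gives the claimed form, with
$$
\Delta(\vartheta)=X_1^{-1}(\hat E+\hat H+p\Psi'-\vartheta)X_2^{-T}-(\hat E+\hat H-\vartheta).
$$
Its norm is at most $C(p+\ell\sqrt m)$. Since $p\le m/\ell$ and $m\ge\ell^3$, (3.10) follows.

*Step 4: perturbation.* For $0\le t\le1$ and $\vartheta\in\mathcal D$, consider
$$
L_t(\vartheta)=S+H_0-\vartheta+t\big(\hat H-H_0+\Delta(\vartheta)\big).
$$
The last term has norm at most $9m$. By Step 1, the block of $L_t$ on $\mathcal V^\perp$ has an inverse of norm at most $2/(\ell m)$. The Schur complement on $\mathcal V$ therefore differs from $\Lambda+H_0-\vartheta$ by at most
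$$
Cm/\sqrt\ell+162\,m/\ell<\kappa/2.
$$
On $\partial\mathcal D$, the normal operator $\Lambda+H_0-\vartheta$ on $\mathcal V$ has smallest singular value $\kappa/2$. So $\det L_t$ does not vanish on $\partial\mathcal D$. Since $\det L_0$ has a zero inside $\mathcal D$, the argument principle gives a zero $\vartheta\in\mathcal D$ of $\det L_1$.

This zero satisfies $\operatorname{Im}\vartheta\ge m/8$ and $\frac12\ell m\le\operatorname{Re}\vartheta\le2\ell m$. As $m/p\ge200\ell$, we obtain
$$
(\operatorname{Im}\eta)^2\ge\frac{m^2}{64p^2}>\frac{2\ell m}p\ge\operatorname{Re}\eta>1.\qquad ∎
$$

## 4. Unstable denoising problems

We now realize the tree of Theorem 3.8 as a flat region. All weights in this section are $w_e=1$.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that the conclusions below hold in each of two settings:*

- *$G$ is the $N\times N$ grid, $N\ge2$, and $1\le p\le c_0N^2/\log N$;*
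- *$1\le p\le c_0n$, and $G$ is a suitable tree, depending only on $n$, with at most $n$ vertices and degree at most four.*

*(a) There are $b$ and $\alpha$, depending only on $G$, for which the problem with $f=\alpha\|x-b\|_1$ has a unique minimizer and a strictly complementary solution pair. For every edge order and every $\tau>0$, all its solution pairs are unstable. On the grid, $b$ takes only the values $0,1,2$.*

*(b) For the same problem, suppose that independent random errors, each with a density on $\mathbb R^V$, are added to $x$ after the outer iterations. Then, from any starting point, the probability of converging to a solution pair is zero.*

*(c) There is $b$, depending only on $G$, for which the problem with $f=\frac12\|x-b\|^2$ has the following property. For every edge order there is $\tau_*>0$ such that all solution pairs are unstable for $0<\tau<\tau_*$. For $\tau=\tau_*$, there are error-free runs, starting arbitrarily close to a solution pair, in which $x^k$ does not converge.*

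The errors in (b) may be arbitrarily small and summable. ADMM with exact subproblems tolerates such errors [8]. The next three subsections prove the theorem. Decreasing $c_0$ lets us assume that $N$ and $n$ are large.

### 4.1. The trees

In the second setting, take complete binary trees as fans, and let $G=\Gamma$. Then $\rho<1$, so $\ell$ can be an absolute constant. Choosing the depth as large as possible makes $m$ comparable to $n$, and Theorem 3.8 applies for $p\le c_0n$.

On the grid we use a variant of the planar tree of logarithmic resistance in [7]. Fix an integer $r$. For $0\le k\le r$ and integers $i,j\ge0$ with $i+j=2^k-1$, draw the lattice path that goes right from $(i,j)$ to $(2i,j)$ and then up to $(2i,2j)$. If $k<r$, join its endpoint to $(2i+1,2j)$ and $(2i,2j+1)$.

For fixed $k$, these paths are disjoint. Indeed, after $t$ steps they lie on a common antidiagonal, and the first coordinate $i+\min\{t,i\}$ is strictly increasing in $i$. Each starting point for $k+1$ has exactly one odd coordinate, so it is joined exactly once. We thus obtain a fan in which stage $k$ consists of $2^k$ levels with $2^k$ vertices each.

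Dilate this fan by a factor of three, subdividing each edge. The result lies in $[0,6\cdot2^r]^2$ and has
$$
m=4^{r+1}-3,\qquad \rho=3r.
$$
Take $\ell=24r$. Put the hub at the origin and the legs on the four half-axes. Translate the fan by $(\ell,0)$, and rotate this copy about the origin by $90^\circ$ and $180^\circ$ to get the other two. The three copies are disjoint.

For $r=\lfloor\log_2(N/15)\rfloor$, a translate of $\Gamma$ fits in the interior of the grid, and Theorem 3.8 applies for $p\le c_0N^2/\log N$. Since $\Gamma$ is a threefold dilation of a lattice tree, it is an induced subgraph, and every pixel outside it has at most two neighbors in it.

### 4.2. TV-$L^1$ denoising

From now on $n=|\Gamma|$. On the grid, set
$$
b=\begin{cases}2&\text{on }\Gamma\setminus\{o\},\\1&\text{at }o,\\0&\text{outside }\Gamma,\end{cases}\qquad \alpha=2+\epsilon,\qquad \frac2n<\epsilon<\frac2{n-1}.
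$$
Let $x^\star$ be the indicator of $\Gamma$. Orient the edges between $\Gamma$ and its complement into $\Gamma$, and set $z_e^\star=1$ on them. Set $z^\star_e=0$ on edges outside $\Gamma$. On the tree, define $z^\star$ by the equations $(D^Tz^\star)_i=\alpha$ for $i\in\Gamma\setminus\{o\}$. These are the optimality conditions at those vertices, all of which are free.

Orient the tree away from $o$, and let $n_e$ be the number of vertices below $e$. These vertices meet exactly $2n_e+1$ jumps. Summing their equations gives
$$
z_e^\star=\alpha n_e-(2n_e+1)=\epsilon n_e-1\in(-1,1).
$$
The whole tree meets $2n+2$ jumps, so
$$
(D^Tz^\star)_o=2n+2-\alpha(n-1)=4-\epsilon(n-1)\in(2,\alpha).
$$
Outside $\Gamma$ we have $|(D^Tz^\star)_i|\le2<\alpha$. Hence $(x^\star,z^\star)$ is a strictly complementary solution pair, in which $o$ and all outside pixels are pinned.

In the second setting, $m$ is odd, so $n-1$ is even. Take $b_o=0$, and let $b_i=\pm1$ elsewhere with $\sum_ib_i=0$. Put $\alpha=1/n$ and $x^\star=0$, and solve $D^Tz^\star=\alpha b$. Then $|z_e^\star|<1$, the vertex $o$ is pinned, and all other vertices are free.

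In both settings, any minimizer forms a solution pair with $z^\star$. It therefore equals $b$ at pinned vertices and is constant on $\Gamma$, so it equals $x^\star$. Any dual solution agrees with $z^\star$ on the jumps, and then on the tree by the equations at the free vertices. Thus $\Gamma$ is regular, with $U=\Gamma\setminus\{o\}$, for every solution pair. Theorems 3.8 and 3.2(b) prove (a).

For (b), let $L\ne0$ be a linear functional with $L\mathcal M=\lambda L$ and $|\lambda|>1$. We claim that $L(\cdot,0)\ne0$. Otherwise, evaluating at $(\xi,0)$ gives $L(0,B(2\chi-I)\xi)=0$ for all $\xi$. Since $B(2\chi-I)$ has range $\mathcal Z$, this would force $L=0$.

Let $\gamma_k$ be the value of $L(\cdot,0)$ on the $k$th error, restricted to $\Gamma$. These random variables are independent and have no atoms. If a run converges to a solution pair, then $a_k=L(\xi^k,v^k)$ is bounded. By Lemma 3.1, it also satisfies $a_{k+1}=\lambda a_k+\gamma_k$ from some index $k_0$ on. Consequently,
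$$
\gamma_{k_0}=-\lambda a_{k_0}-\sum_{t\ge1}\lambda^{-t}\gamma_{k_0+t}.
$$
For fixed $k_0$, the left side is independent of all terms on the right, so this event has probability zero. A union over $k_0$ proves (b).

### 4.3. ROF denoising

Let $x^\star$ be the indicator of $\Gamma$, let $z^\star=\operatorname{sgn}(Dx^\star)$ with $\operatorname{sgn}0=0$, and put $b=x^\star+D^Tz^\star$. This is a solution pair, and all vertices are free. As above, every solution pair agrees with it in $x$ and on the edges meeting $\Gamma$. Thus $\Gamma$ is regular, $U=\Gamma$, and $\phi=\tau$.

Take $\beta=1/\eta$ from Theorem 3.8; it does not depend on $\tau$. At $\phi=0$, equation (3.4) has a root outside the unit disk. Since $\operatorname{Re}\eta>1$, we have $|q|<1$, and (3.5) holds as soon as $\phi(1-|q|)>4$. Hence there is a smallest $\tau_*>0$ at which the largest modulus of a root equals $1$. For $\tau<\tau_*$, the last paragraph of the proof of Theorem 3.2 gives instability.

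At $\tau=\tau_*$, there is a root $\lambda\ne1$ on the unit circle. Passing to such a critical parameter is also used in [15]. Choose its eigenvector with $\operatorname{Re}\xi\ne0$. On a tree, $v$ determines $z$, so for small $\epsilon$ Lemma 3.1 applies forever to the run with perturbation $\epsilon\operatorname{Re}(\lambda^k(\xi,v))$. The sequence $\operatorname{Re}(\lambda^k\xi)$ has $\operatorname{Re}\xi$ as a cluster point, while its averages tend to zero. So $x^k$ does not converge. This proves (c) and completes the proof of Theorem 4.1. ∎

## 5. Conclusion

For total variation on graphs of degree at most four, the number of sweeps that guarantees local stability of iPrePDHG is proportional to the size of the largest flat region. One sweep suffices on a path. On the $N\times N$ grid, the requirement lies between $c_0N^2/\log N$ and $C_0N^2$ for every fixed edge order.

The local obstruction disappears if each sweep is followed by its reverse, in the spirit of [3, 10]. This replaces $Q$ by $Q^TQ$, so that $0\preceq B_U\preceq I$, and the proof of Theorem 3.2(a) gives stability for every $p\ge1$.

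Two questions remain. We do not know whether the logarithm in the grid bound can be removed. We also do not know whether $O(n)$ sweeps, or one forward and one reverse sweep, give convergence from every starting point.

## Appendix A. Proof of Proposition 3.6

We work on $\mathcal Z$, with
$$
T=(2R)^{-1}=(I-Q)(I+Q)^{-1}.
$$
By (3.6), $\|T\|\le4$, and the numerical range of $T$ lies in the sector $|\arg\zeta|\le\arctan3<72^\circ$. Hence
$$
\|(\zeta-T)^{-1}\|\le C/|\zeta|\qquad\text{if }|\arg\zeta|\ge72^\circ\text{ or }|\zeta|=5. \tag{A.1}
$$
The spectrum of $T$ lies in the interior of $\Sigma=\{|\zeta|\le5,\ |\arg\zeta|\le84^\circ\}$. Since $T$ is invertible, the resolvent is continuous on all of $\partial\Sigma$. For $F$ holomorphic near $\Sigma$ we use Cauchy's formula,
$$
F(T)=\frac1{2\pi\mathrm i}\int_{\partial\Sigma}F(\zeta)(\zeta-T)^{-1}\,d\zeta.
$$

We have $Q=q(T)$ with $q(\zeta)=(1-\zeta)/(1+\zeta)$. From $|q|^2=1-4\operatorname{Re}\zeta/|1+\zeta|^2$ we get $|q|\le e^{-c|\zeta|}$ on $\Sigma$, for an absolute $c>0$. Thus $|q^p(1-q)|\le2|\zeta|e^{-cp|\zeta|}$. Together with (A.1), this proves (c).

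Next define
$$
F(\zeta)=\frac{q^p}{1-q^p}-\frac1{2p\zeta(1+p\zeta)}.
$$
For $\zeta\in\Sigma$ with $p|\zeta|\ge\frac12$, both terms are $O((p|\zeta|)^{-2})$. For $p|\zeta|\le\frac12$, write the first term as $1/(e^y-1)$, where $y=2p\operatorname{artanh}\zeta$ and $|y|\le\log3$. Both terms then equal $\frac1{2p\zeta}-\frac12+O(p|\zeta|)$, uniformly in $p$. So $F$ is holomorphic near $\Sigma$, and $|F|\le C\min\{p|\zeta|,(p|\zeta|)^{-2}\}$ on $\Sigma$. Therefore
$$
\int_{\partial\Sigma}|F|\,\frac{|d\zeta|}{|\zeta|}\le C,\qquad \int_{\partial\Sigma}|F|\,|d\zeta|\le\frac Cp. \tag{A.2}
$$
The definition of $F$ gives
$$
B^{-1}=\frac Rp+\Psi,\qquad \Psi=I-\tfrac12(I+pT)^{-1}+F(T), \tag{A.3}
$$
and (A.1)–(A.2) give $\|\Psi\|\le C$. Partial fractions for $1/(1-q^p)$ yield a second expression,
$$
\Psi=\frac1{2p}I+\frac1p\sum_{\omega^p=1,\ \omega\ne1}(I-\omega Q)^{-1}.
$$
Each inverse in the sum has Hermitian part at least $\frac12I$, by the computation in (3.1) applied to the contraction $\omega Q$. Hence so does $\Psi$. Extending $\Psi$ to $\mathbb C^\Gamma$ by $\Psi\mathbf 1=\frac12\mathbf 1$ proves (a).

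For (b), put $s=Bu$. Then $\langle u,Bu\rangle=\langle B^{-1}s,s\rangle$, so it suffices to bound $\langle(B^{-1}-B^{-T})s,s\rangle$. Define
$$
a(\zeta)=\big\langle\big[(\zeta-T)^{-1}-(\zeta-T^T)^{-1}\big]s,s\big\rangle,\qquad Y(\zeta)=T(\zeta-T)^{-1}.
$$
Since $T-T^T=-4T^THT$, the resolvent identity gives
$$
a(\zeta)=-4\langle HY(\zeta)s,Y(\bar\zeta)s\rangle. \tag{A.4}
$$
By (A.1), $\|Y(\zeta)\|\le C$ for $|\arg\zeta|\ge72^\circ$. Lemma 3.5 therefore gives
$$
|a(\zeta)|\le Cn\|s\|^2\qquad(|\arg\zeta|\ge72^\circ). \tag{A.5}
$$

In the left half-plane we can work in $\ell_1$. Let $W=((\zeta-1)I+(\zeta+1)Q)^{-1}$. Since $Q$ is an $\ell_1$ contraction, for $\operatorname{Re}\zeta<0$ we have
$$
\|W\|_{1\to1}\le\frac1{|\zeta-1|-|\zeta+1|}\le\frac{1+|\zeta|}{2|\operatorname{Re}\zeta|}.
$$
Moreover, $Y=(I-Q)W=\zeta(I+Q)W-I$. Use the first formula when $|\zeta|\ge1$ and the second when $|\zeta|\le1$. This shows that $\|Y(\zeta)s\|_1\le C\|s\|_1$ for $|\arg\zeta|\ge96^\circ$. By (A.4) and Lemma 3.5,
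$$
|a(\zeta)|\le C\|s\|_1^2\qquad(|\arg\zeta|\ge96^\circ). \tag{A.6}
$$

The function $a$ is holomorphic and bounded on each sector $72^\circ\le\pm\arg\zeta\le96^\circ$. Hadamard's three-lines theorem, in the variable $\log\zeta$, combines (A.5) and (A.6) into
$$
|a(\zeta)|\le C\sqrt n\,\|s\|\,\|s\|_1\qquad(|\arg\zeta|=84^\circ).
$$
The same bound holds on the arc $|\zeta|=5$, where $|a|\le2\|s\|^2$.

Now take skew parts in (A.3). By Lemma 3.5, the term $R/p$ contributes at most $\|s\|_1^2/p$. By (A.6), the term $\frac12(I+pT)^{-1}$ contributes at most $|a(-1/p)|/(2p)\le C\|s\|_1^2/p$. By (A.2), the term $F(T)$ contributes at most
$$
\frac1{2\pi}\int_{\partial\Sigma}|F|\,|a|\,|d\zeta|\le C\,\frac{\sqrt n}p\,\|s\|\,\|s\|_1.
$$
Since $\|s\|_1\le\sqrt n\|s\|$, this proves (b). ∎
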